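# Certifying the Binomial Mechanism: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who promises differential privacy (DP) must add noise that nobody else may see, which makes the promise hard to audit. Bell, Goldwasser, Kim and Watson (CRYPTO 2024) showed that counting queries can nevertheless be audited: after three public-coin rounds, each answer of the Binomial mechanism can be certified by opening one commitment. Their proof passes through random variable commitment schemes, witness-indistinguishable proofs of knowledge, and several composition theorems. We prove their theorem directly, with the same costs and the same privacy and accuracy bounds. Like them, we assume a polynomial-time curator and a perfectly hiding, computationally binding, group-homomorphic commitment scheme modulo a large prime.

1. One standard product check certifies the data bits, their monomials, and the noise bits.
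2. Security against the analyst is a change of variables. Security against the curator is one rewinding argument, showing that each output is, with all but negligible probability, a rejection or the true mechanism's answer.

The only external theorem used is Hoeffding's inequality.

## 1 Introduction

A differentially private statistic looks the same whether or not it was produced honestly. A curator who adds too little noise endangers the people in the database, and one who chooses the noise can hide an inconvenient fact. Publishing the noise would settle the matter, but would also remove the privacy.

Bell, Goldwasser, Kim and Watson [1] formalized what an audit can achieve. In *Certified DP*, the analyst learns only the noisy answer, and a curator who degrades its privacy or accuracy is caught with proportional probability. Their main result [1, Theorem 3, restated as Theorem 5.2] achieves this for all predicate counting queries.

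**This Work.** The proof in [1] builds a hierarchy of primitives and establishes correctness and two kinds of soundness at each level. We show that a slightly modified protocol can be analyzed in one piece.

### 1.1 Our contributions

We give a self-contained proof of the following theorem.

**Theorem 1** (Bell, Goldwasser, Kim and Watson)**.** *Assume a perfectly hiding, computationally binding, group-homomorphic commitment scheme modulo a superpolynomial prime. Let $0<\epsilon\le1$, $0<\delta<1$ and $N=\lceil 8\log_2(2/\delta)/\epsilon^2\rceil$, with $n,2^d,Q,N$ polynomial in the security parameter. The Binomial mechanism for $Q$ predicate counting queries on $n$ records in $\{0,1\}^d$ has a 3-round, public-coin implementation that is certified $(\epsilon,\delta)$-DP per query, at the following costs.*

- ***Offline:*** *at most $n2^d$ parallel $\Sigma$-protocols, $N$ random bit commitments per query, and then at most $n2^d+QN$ homomorphic additions per party.*
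- ***Online:*** *an $s$-sparse query is answered non-interactively. Each party performs at most $s$ homomorphic additions and $s$ scalar multiplications, and the verifier checks one opening.*

We recover the loss obtained in [1]: a curator rejected with probability $\gamma$ delivers $(\epsilon,\delta+e^\epsilon\gamma)$-DP. For schemes that are linear over the prime field, such as Pedersen's, the same argument also covers a dishonestly committed database [1, Appendix A], with an expected polynomial-time extractor.

The table shows what replaces each part of the original proof.

| In [1] | Here |
|---|---|
| OR-proofs for bits and product proofs for monomials (Appendices A.2, B) | One check, justified by identity (3) |
| Imported witness indistinguishability and knowledge soundness (Theorems 2.3, 2.4), then bit commitments, Binomial commitments and the additive-noise compiler (Theorems 4.1, 4.2, 4.4) | Lemmas 3.2 and 3.3, proved from hiding and binding |
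| From statistical distance to DP (Lemma 3.1, Corollary 3.1.1, Theorems 3.4, 3.5) | The inequalities (6) |

### 1.2 Technical Overview of Contributions

Everything the curator must prove has the form $w_t=w_uw_v$. A monomial is the product of two smaller ones, and a bit is its own square. The curator therefore commits to one vector, containing the monomials, its private coins, and two auxiliary entries per equation. Every later message opens a public linear form in this vector.

Perfect hiding implies that these messages reveal only the values opened. Those values are uniform field elements, zeros, and the noisy answers. This gives privacy.

Two accepted runs with different challenges open the *whole* vector. Binding then forces every other opening to agree with it. We obtain both runs by rewinding and do not use the real run for extraction. The vector is thus independent of the analyst's real coins, which makes the noise exactly Binomial. This gives soundness.

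### 1.3 Discussion and Related Works

**Certifying Differential Privacy.** The definitions, the theorem, and the use of committed monomial sums come from [1]. Biswas and Cormode [2] had earlier certified Binomial noise for sums of bits by XORing committed bits with public coins, a form of Blum's coin flipping [3]. Their analysis relies on OR-proofs and a coin-flipping oracle. Meisingseth, Rechberger and Schmid [12] develop the modular route of [1] further. They prove three closure lemmata for random variable commitment schemes, obtain such schemes for all efficiently sampleable distributions, and re-examine the knowledge soundness used in [1]. Other mechanisms and settings are treated in [13, 15]. We prove only Theorem 1 and do not replace these general frameworks.

**Sources of the Techniques.** The ingredients are known, and our contribution is their arrangement into a short proof. The product check is the usual multiplication proof for homomorphic commitments, going back to Cramer and Damgård [6]. On a bit it is essentially the protocol of Groth and Kohlweiss [9], and it replaces the OR-proof [7] used in [1]. Our change of variables is the classical equivocation of perfectly hiding commitments [5, 14]. Rewinding only after an accepted run is the device behind witness-extended emulation [11]. Viewing homomorphic commitments as a vector that answers linear queries follows Bootle et al. [4].

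## 2 Preliminaries

**Notation.** The security parameter is $\lambda$, and $\lesssim$ hides a negligible additive term. Adversaries may be non-uniform. The numbers $n,2^d,Q,N$ are public and polynomial in $\lambda$, and $\epsilon=O(1)$. We write $\mathbb F=\mathbb Z/q\mathbb Z$, where $q>n+N$ is prime and $1/q$ is negligible. The symbol $\oplus$ denotes XOR.

**Counting Queries and Differential Privacy.** A database $D$ consists of records $D_1,\dots,D_n\in\{0,1\}^d$. Neighboring databases differ in one record. A predicate $f:\{0,1\}^d\to\{0,1\}$ is given by the coefficients $f_S$ of its multilinear expansion, and defines the query
$$f(D)=\sum_{i=1}^n f(D_i)=\sum_{S\subseteq[d]}f_S\sum_{i=1}^n\prod_{\ell\in S}D_{i,\ell}.$$
It is *$s$-sparse* if at most $s$ coefficients are nonzero.

A mechanism $\mathsf M$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathsf M(D)\in E]\lesssim e^\epsilon\Pr[\mathsf M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. It is *$(\alpha,\beta)$-accurate* if $\Pr[|\mathsf M(D)-f(D)|>\alpha]\lesssim\beta$, where the rejection symbol $\bot$ counts as inaccurate.

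The *Binomial mechanism* [8] is $\mathsf B_f(D)=f(D)+Z-N/2$ with $Z\sim\mathrm{Bin}(N,1/2)$. Its guarantees are known and are cited in [1]. For completeness we derive them from Hoeffding's inequality [10], which states that $\Pr[\mathrm{Bin}(m,1/2)\le m(1/2-\theta)]\le e^{-2m\theta^2}$ for $\theta\ge0$.

**Lemma 2.1.** *$\mathsf B_f$ is $(\alpha,2e^{-2\alpha^2/N})$-accurate. If $0<\epsilon\le1$ and $N\ge8\log_2(2/\delta)/\epsilon^2$, it is $(\epsilon,\delta)$-DP.*

*Proof.* Accuracy is Hoeffding's inequality. For privacy, neighboring counts differ by at most 1, so by the symmetry of $Z$ it suffices to show $\Pr[Z\in E]\le e^\epsilon\Pr[Z+1\in E]+\delta$. Since $\binom Nk/\binom N{k-1}=(N+1-k)/k$, we have $\Pr[Z=k]\le e^\epsilon\Pr[Z=k-1]$ whenever
$$k\ge k_0:=\frac{N+1}{1+e^\epsilon}=(N+1)\left(\tfrac12-\theta\right),\qquad\theta=\tfrac12\tanh\tfrac\epsilon2\ge0.23\,\epsilon .$$
Finally, $\binom Nk\le\binom{N+1}k$ gives
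$$\Pr[Z<k_0]\le2\Pr[\mathrm{Bin}(N+1,\tfrac12)<k_0]\le2e^{-N\epsilon^2/10}\le2\cdot2^{-N\epsilon^2/8}\le\delta.\qquad\square$$

**Commitment Schemes.** The proof in [1] takes "additively homomorphic" to mean that the commitment function is a group homomorphism, and its $\Sigma$-protocol draws randomness from $\mathbb F$ [1, Notation B.1 and Construction B.1]. The next definition includes that setting, and in particular Pedersen commitments [14]. Appendix A treats randomness from any finite abelian group.

**Definition 2.1** (Linear Commitment Scheme)**.** Public parameters $pp\leftarrow\mathsf{Setup}(1^\lambda)$ specify finite $\mathbb F$-vector spaces $R,G$ and a linear map $\mathsf{Com}:\mathbb F\times R\to G$. Evaluation, arithmetic, membership tests and sampling from $R$ are efficient. An *opening of $C$ to $y$* is a pair $(y,\pi)$ with $C=\mathsf{Com}(y;\pi)$. We require:

- *Perfect Hiding:* for every $pp$ and uniform $r\in R$, the distribution of $\mathsf{Com}(x;r)$ does not depend on $x$.
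- *Computational Binding:* a probabilistic polynomial-time (PPT) algorithm opens a commitment to two different values with only negligible probability.

Binding extends to expected polynomial time. Indeed, if an algorithm has expected time $P$ and success probability at least $1/P'$, then by Markov's inequality it succeeds within $2PP'$ steps with probability at least $1/(2P')$.

Suppose $X_j=\mathsf{Com}(x_j;r_j)$ for all $j$. For every linear form $L$, the pair $(L(x),L(r))$ opens $L(X)$. This is the pair an honest prover sends when it *opens* $L(X)$.

**Certified Mechanisms.** The curator is a prover $\mathsf P$ and the analyst is a verifier $\mathsf V$. On each query, $\mathsf P$ proposes an answer and $\mathsf V$ outputs that answer or $\bot$. As in [1], the definitions concern one fixed query $f$. We write $\gamma$ for the probability of $\bot$. A cheating prover is *committed to $D$* if its commitments to the data are computed honestly from $D$. It knows their openings and is otherwise arbitrary.

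**Definition 2.2** (Certified Probabilistic Mechanism [1, Definition 3.1])**.**

- *Correctness:* the output of the honest parties is distributed as $\mathsf B_f(D)$.
- *Cheating-Verifier Soundness:* against any verifier, the answer of $\mathsf P$, conditioned on being sent, is distributed as $\mathsf B_f(D)$. The verifier's view conditioned on this answer does not depend on $D$.
- *Cheating-Prover Soundness:* against any PPT prover committed to $D$, the output of $\mathsf V$ is at total variation distance $\lesssim\gamma$ from $\mathsf B_f(D)$.

**Definition 2.3** (Certified DP [1, Definition 3.2], with the constants of [1, Theorem 3.4])**.**

- *Correctness:* the honest output is $(\alpha,\beta)$-accurate, $(\epsilon,\delta)$-DP, and never $\bot$.
- *Honest-Curator DP:* the view of any verifier, even an unbounded one, is $(\epsilon,\delta)$-DP.
- *Dishonest-Curator DP:* if on one database $D$ we replace $\mathsf P$ by a PPT prover committed to $D$, the output of $\mathsf V$ remains $(\alpha,\beta+\gamma)$-accurate and $(\epsilon,\delta+e^\epsilon\gamma)$-DP.

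**Definition 2.4** (Dishonest Commitment Phase, after [1, Appendix A])**.** For every PPT prover there is a random database $D^*$ with two properties.

- Except with negligible probability, either $\mathsf V$ rejects or an extractor that rewinds the prover outputs $D^*$ and the corresponding openings of the data commitments.
- The pair $(D^*,\text{output})$ is at total variation distance $\lesssim\gamma$ from $(D^*,\mathsf B_f(D^*))$.

The extractor is called PPT in [1]. We read this as expected polynomial time, which is the usual guarantee of a $\Sigma$-protocol. Definitions 2.2 and 2.3 mention no extractor and are unaffected by this convention.

## 3 Certified Counting Queries via a Single Product Check

### 3.1 Construction

There is a *data wire* $(i,S)$ for each $i\in[n]$ and nonempty $S\subseteq[d]$, and a *coin wire* $(k,j)$ for each $k\in[Q]$ and $j\in[N]$. Every wire $t$ has two *parents*, always written $u$ and $v$.

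- If $t=(i,S)$ with $|S|\ge2$ and $\ell=\max S$, then $u=(i,\{\ell\})$ and $v=(i,S\setminus\{\ell\})$.
- Otherwise $u=v=t$.

An assignment $w$ of field elements to wires is *valid* if $w_t=w_uw_v$ for all $t$. The only field elements equal to their squares are 0 and 1. Valid assignments therefore correspond bijectively to pairs of a database $D$ and coins $c\in\{0,1\}^{Q\times N}$, through
$$w_{i,S}=\prod_{\ell\in S}D_{i,\ell},\qquad w_{k,j}=c_{k,j}.$$

**Construction 3.1.** On a malformed message, $\mathsf P$ halts and $\mathsf V$ rejects.

*Preprocessing Phase:*

1. $\mathsf P$ draws $c$ uniformly and forms the valid assignment $w$ of $(D,c)$. For each wire $t$ it draws $a_t\in\mathbb F$ uniformly and sets $h_t=a_uw_v$. It commits to each coordinate of $x=(w,a,h)$, using a uniform vector $r$ of randomness, and sends the commitments $X=(W,A,H)$.
2. $\mathsf V$ sends a uniform *challenge* $(\xi,b)\in\mathbb F\times\{0,1\}^{Q\times N}$.
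3. $\mathsf P$ sets $z=a+\xi w$. For each wire $t$, it opens
$$A_t+\xi W_t\ \text{ to }\ z_t,\qquad z_uW_v-\xi W_t-H_t\ \text{ to }\ 0.\tag{1}$$

If any opening fails, $\mathsf V$ rejects and outputs $\bot$ on every query. Otherwise $\mathsf V$ computes $M_S=\sum_iW_{i,S}$ and $U_k=\sum_j(-1)^{b_{k,j}}W_{k,j}$, and $\mathsf P$ computes their openings.

*Querying Phase:* on the $k$th query $f$, where $k\le Q$, $\mathsf P$ opens
$$U_k+\sum_{S\ne\emptyset}f_SM_S.\tag{2}$$
If the opening fails, $\mathsf V$ outputs $\bot$. If it succeeds with value $y$, then $\mathsf V$ reads $y+nf_\emptyset+\sum_jb_{k,j}\in\mathbb F$ as an integer in $\{0,\dots,q-1\}$, subtracts $N/2$, and outputs the result.

Two identities explain the construction. First, for any vector $(w,a,h)$ and $z=a+\xi w$,
$$z_uw_v-\xi w_t-h_t=(a_uw_v-h_t)+\xi\,(w_uw_v-w_t).\tag{3}$$
Second, bits satisfy $c\oplus b=b+(-1)^bc$. So if $w$ is the valid assignment of $(D,c)$ and $y$ is the value at $w$ of the linear form in (2), then
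$$y+nf_\emptyset+\sum_jb_{k,j}=f(D)+\sum_j(c_{k,j}\oplus b_{k,j})\quad\text{in }\mathbb F.\tag{4}$$
The right side is an integer between $0$ and $n+N<q$, so $\mathsf V$ recovers it exactly.

**Theorem 3.1** (restated Theorem 1)**.** *Let $\mathsf{Com}$ be a linear commitment scheme. Suppose that $\mathsf B_f$ is $(\alpha,\beta)$-accurate and $(\epsilon,\delta)$-DP for every predicate $f$, as it is for the parameters of Lemma 2.1. Then Construction 3.1 satisfies Definitions 2.2, 2.3 and 2.4, with the costs in Theorem 1.*

We prove one lemma for each cheating party. Both treat all $Q$ queries together.

### 3.2 Cheating Verifiers

**Lemma 3.2.** *Against any verifier, the view of the preprocessing does not depend on $D$, and each answer of $\mathsf P$ is a fresh sample of $\mathsf B_{f_k}(D)$, where $f_k$ is the query asked. The entire view can be simulated exactly, though not necessarily efficiently, from these samples alone.*

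*Proof.* Fix $pp$ and the verifier's coins. By perfect hiding, $\mathsf{Com}(1;0)=\mathsf{Com}(0;\tau)$ for some $\tau\in R$. Put $\rho_j=r_j+x_j\tau$. Then $\rho$ is uniform and independent of $x$, and
$$X_j=\mathsf{Com}(0;\rho_j),\qquad L(r)=L(\rho)-L(x)\,\tau\quad\text{for every linear form }L.$$
So the view is a function of $\rho$ and the values opened. In particular, the challenge $(\xi,b)$ is a function of $\rho$.

Given $\rho$, the map $(a,c)\mapsto(a+\xi w,\;c\oplus b)$ is a bijection: one recovers $c$, then $w$, then $a$. Hence $z$ and $c\oplus b$ are uniform and independent of each other and of $\rho$. The preprocessing opens only $z$ and zeros, so it is simulated by drawing $\rho$ and $z$ uniformly.

The sums $Z_k=\sum_j(c_{k,j}\oplus b_{k,j})$ are independent $\mathrm{Bin}(N,1/2)$ variables, independent of $(\rho,z)$. Whether a $k$th query is asked, and which one, depends only on $(\rho,z)$ and the earlier answers. By (4) its answer is $f_k(D)+Z_k-N/2$, a fresh sample. Together with $b$ and $f_k$, this sample determines the value opened. $\square$

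### 3.3 Cheating Provers

**Lemma 3.3.** *Run a PPT prover against $\mathsf V$ on efficiently chosen queries $f_1,\dots,f_Q$, with outputs $O_1,\dots,O_Q$. On an extension of the probability space there are a database $D^*$ and variables $Z_1,\dots,Z_Q\sim\mathrm{Bin}(N,1/2)$, all mutually independent, such that except with negligible probability*
$$O_k\in\{\bot,\ f_k(D^*)+Z_k-N/2\}\quad\text{for all }k.\tag{5}$$
*The database $D^*$ is extractable as in Definition 2.4. If the prover is committed to $D$, we may take $D^*=D$.*

*Proof.* Let $\omega$ consist of $pp$ and the prover's inputs and coins. It determines the first message $X$. Let $p=p(\omega)$ be the fraction of challenges on which the preprocessing is accepted.

**Extraction.** If $p>0$, draw two uniformly random accepted challenges $(\xi',b')$ and $(\xi'',b'')$, independently of each other and of the real challenge. If $\xi'\ne\xi''$, the prover's responses to them open every coordinate of $X$:

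- Subtracting the openings of $A_t+\xi'W_t$ and $A_t+\xi''W_t$, and dividing by $\xi'-\xi''$, opens $W_t$.
- With all of $W$ opened, the two openings (1) for $\xi'$ yield openings of $A_t$ and $H_t$.

Call the opened values $x^*=(w^*,a^*,h^*)$. Let $(D^*,c^*)$ be the pair encoded by $w^*$ if $w^*$ is defined and valid, and all zeros otherwise. This pair is independent of the real challenge $(\xi,b)$. Thus the variables $Z_k=\sum_j(c^*_{k,j}\oplus b_{k,j})$ have the required joint distribution with $D^*$.

**Binding.** Consider the algorithm that plays the real run and, only if the preprocessing is accepted, rewinds with fresh challenges until two more are accepted. It makes $p\cdot(2/p)=2$ rewinds in expectation, and none if $p=0$. This is our extractor. The probability that the real preprocessing is accepted and $\xi'=\xi''$ is at most $p\cdot\frac{1/q}{p}=1/q$.

Otherwise, after an accepted preprocessing, the algorithm can open any $L(X)$ to $L(x^*)$. By binding, except with negligible probability, either the real preprocessing is rejected, in which case (5) holds, or

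> $(*)$ $\ \xi'\ne\xi''$, and every valid opening of a form $L(X)$ in the three runs has value $L(x^*)$.

**Validity.** Assume $(*)$. Then (1) says that the right side of (3), evaluated at $x^*$, vanishes at both $\xi'$ and $\xi''$. Its slope $w^*_uw^*_v-w^*_t$ is therefore zero, so $w^*$ is valid. Applying $(*)$ and (4) to the real answers gives (5).

If the prover is committed to $D$, the algorithm also holds the honest openings of the data wires, and we include them in $(*)$. Then $(*)$ forces $D^*=D$, so (5) holds with $D$ in place of $D^*$. $\square$

### 3.4 Certified DP from the Two Lemmas

*Proof of Theorem 3.1.* **Correctness:** For the honest prover, both brackets in (3) vanish, so $\mathsf V$ never rejects. By Lemma 3.2, its output is distributed as $\mathsf B_f(D)$.

**Cheating-Verifier Soundness and Honest-Curator DP:** By Lemma 3.2, the decision to halt before the answer is independent of the sample of $\mathsf B_f(D)$. The view is a randomized function of that sample alone. This gives both properties.

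**Cheating-Prover Soundness and Accuracy:** Let $O=O_k$ be the output on query $f$, and put $Y=f(D^*)+Z_k-N/2$. Given $D^*$, the variable $Y$ is distributed as $\mathsf B_f(D^*)$. By (5), $\Pr[O\ne Y]\lesssim\gamma$. This gives the distance bounds in Definitions 2.2 and 2.4, and $(\alpha,\beta+\gamma)$-accuracy.

**Dishonest-Curator DP:** Let $(O,Y,\gamma)$ and $(O',Y',\gamma')$ come from provers committed to neighbors $D$ and $D'$. For an event $E$, let $\chi=1$ if $\bot\in E$ and $\chi=0$ otherwise. Using (5), the privacy of $\mathsf B_f$, and (5) again,
$$\begin{aligned}\Pr[O\in E]&\lesssim\Pr[Y\in E]+\chi\gamma\\&\lesssim e^\epsilon\Pr[Y'\in E]+\delta+\chi\gamma\\&\lesssim e^\epsilon\Pr[O'\in E]+\delta+\chi\gamma+(1-\chi)e^\epsilon\gamma'.\end{aligned}\tag{6}$$
The extra loss is at most $e^\epsilon\max(\gamma,\gamma')$, and the same holds with the two provers exchanged. Definition 2.3 is the case in which one of them is honest.

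**Costs:** The preprocessing has three messages, and the verifier's message is uniform. Each wire runs one $\Sigma$-protocol for a product, with three commitments and two openings. This is also the count per random bit in [1, Table 1]. There are $n(2^d-1)$ data wires, and $N$ coin wires per query.

A coin wire yields the random bit commitment $\mathsf{Com}(b;0)+(-1)^bW$. Its value is uniform and hidden from any verifier by the proof of Lemma 3.2. By the proof of Lemma 3.3, a cheating prover can bias it non-negligibly only by being rejected. As in [1], the sign change is counted as part of this bit commitment.

Forming all $M_S$ and $U_k$ takes at most $n2^d+QN$ additions. Forming (2) takes at most $s$ additions and $s$ scalar multiplications, and $\mathsf V$ then checks one opening. $\square$

**Remark 3.1** (Smaller Commitment Phases)**.** Two economies of [1] carry over. For queries of bounded degree, keep only the wires $(i,S)$ with $|S|$ at most that degree. If the commitment phase is trusted, drop the data wires and commit directly to the monomial sums. Including the sum for $S=\emptyset$, and moving the term $nf_\emptyset$ into (2), also hides $n$. The only change to the proofs is that Lemma 3.3 takes the openings of the $M_S$ from the trusted phase.

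## A The Case of Arbitrary Abelian Groups

Now let $R$ and $G$ in Definition 2.1 be any finite abelian groups, and let $\mathsf{Com}$ be a group homomorphism. Run Construction 3.1 with $\xi$, $z_t$ and $f_S$ read as integers in $\{0,\dots,q-1\}$, so that all forms have integer coefficients.

**Proposition A.1.** *Theorem 3.1 still holds, except that the extractor of Definition 2.4 opens $\Delta W_t$ in place of $W_t$, for an integer $\Delta\not\equiv0\pmod q$. In particular, Definitions 2.2 and 2.3 hold unchanged.*

*Proof.* Linearity over $\mathbb F$ was used once in each lemma.

**Lemma 3.3.** Put $\Delta=\xi'-\xi''$. Without the division, extraction opens $\Delta X_j$ for every $j$. Let $x^*_j$ be the opened value divided by $\Delta$ in $\mathbb F$. An opening of $L(X)$ to $y\ne L(x^*)$ would open $\Delta L(X)$ to the distinct values $\Delta y$ and $\Delta L(x^*)$. So $(*)$ follows from binding as before.

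**Lemma 3.2.** Lift $x$ and the opened values to integers in $\{0,\dots,q-1\}$. An opening to $y$ now carries randomness $L(\rho)-y\tau$ plus a multiple of $q\tau$ that may depend on $x$. This multiple lies in the subgroup $K=\{\pi:\mathsf{Com}(0;\pi)=0\}$.

Write $\rho=\rho^\circ+\kappa$, where $\rho^\circ$ is uniform, the coordinates of $\kappa$ are uniform in $K$, and all are independent. The first message depends only on $\rho^\circ$. Each opening carries $L(\rho^\circ)-y\tau$ plus an error in $K$.

The two errors in (1) contain, with sign $\pm1$, the coordinates of $\kappa$ at $A_t$ and $H_t$ respectively, and these occur in no other opening. The preprocessing errors are therefore jointly uniform and independent of $x$, $\rho^\circ$ and the remaining coordinates of $\kappa$. The error in the $k$th answer contains, with sign $\pm1$, the coordinate of $\kappa$ at $W_{k,1}$, which occurs in no other answer. It too is a fresh uniform element of $K$.

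The simulator thus uses $\rho^\circ$ in place of $\rho$ and adds a fresh uniform element of $K$ to each opening. The rest of the proof is unchanged. $\square$
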